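# On the Description Size of Multi-Step Backward Reachable Sets for Max-Plus Linear Systems with Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a max-plus linear system with additive disturbances and tropical polyhedral data, the robust backward reachable set is a tropical polyhedron at every horizon $N$. This paper asks how large its smallest description by tropical inequalities can be when auxiliary variables are allowed. We show that, for every disturbance polyhedron, the base of the worst-case exponential growth is exactly the number $\mu$ of its minimal points. Size $\mu^N$ times a polynomial in $N$ and the system size always suffices. For every $\eta>0$, some systems of size polynomial in $N$ need size $\mu^{(1-\eta)N}$, even if an arbitrary finite additive error is accepted. We also show that $\log_2\mu$ is the threshold number of binary disturbances per step needed to reproduce these sets with polynomial overhead. For bounded disturbance sets we find the unique smallest scenario tree that is exact for all systems, and for interval disturbances we prove that max-plus affine disturbance feedback loses nothing.

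## I. Introduction

Max-plus linear systems (MPLSs) describe the timing of events that must wait for one another, as in production lines and railway networks. When such a system is disturbed, safety analysis starts from the states that can be steered into a target whatever the disturbance does. These states form the backward reachable set. Using it over a long horizon requires a description that stays small.

Earlier work offers two kinds of description. The first lists the set explicitly in the state space, using difference-bound matrices [3] or tropical polyhedra [2]. Li and Yin [1] recently proved that the one-step backward operator preserves tropical polyhedra when the disturbance ranges over an arbitrary tropical polyhedron. Their construction can be iterated, but it comes with no bound on the size of the result. Bounds on the number of extreme points [4] do not settle the matter, since auxiliary variables can shorten a description greatly [5].

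The second kind keeps the future controls as auxiliary variables. For ordinary linear systems, Scokaert and Mayne [6] branch on all $M$ vertices of the disturbance set, which gives $M^N$ scenarios. Affine disturbance feedback [7] avoids this growth. It is conservative in general, although it is optimal for certain scalar problems [8]. Disturbance feedback for MPLSs with uncertain matrices is studied in [9].

In this paper, we determine what each additional step costs for the operator of [1]. The answer depends on the disturbance set only through the number $\mu$ of its minimal points for the componentwise order.

- For a bounded disturbance set with $M$ extreme points, exactly $\mu^N+N(M-\mu)\mu^{N-1}$ scenarios are needed to treat all systems (Theorem 1).
- For each disturbance set, no tropical description achieves a base smaller than $\mu$ in the worst case, even approximately (Theorem 2). This bound is unconditional. The hard systems have dimension polynomial in $N$.
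- Any $N$ steps can be reproduced, with polynomial overhead, by $\rho N+O(1)$ steps of a system with a binary disturbance if $\rho>\log_2\mu$. This fails in general if $\rho<\log_2\mu$ (Theorem 3).

Our approach draws on two sources. The upper bound extends an idea from quantified constraints on finite domains. There, closure under a semilattice operation with a unit lets one restrict the opponent to a single deviation, while semilattices without a unit admit hard problems [10], [11]. The lower bound uses Razborov's approximation method [12], in the closure form of Alon and Boppana [13], applied to Andreev's polynomial function [14]. Those circuit bounds and their real-valued versions [15], [16] concern acyclic computations, whereas tropical inequalities may depend on one another cyclically. We also cannot afford to lose a constant factor in the exponent. We therefore prove the required estimate in full.

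## II. Preliminary

### A. The Max-Plus Algebra and Tropical Polyhedra

Let $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. We write $A\otimes x$ for the matrix action and $\lambda\cdot x$ for scalar multiplication. Vectors are ordered componentwise.

A *convex combination* is a sum $\bigoplus_j\lambda_j\cdot y_j$ with $\bigoplus_j\lambda_j=0$. A set is *convex* if it is closed under convex combinations. In particular, a convex set is closed under $\oplus$.

A *tropical polyhedron* is the solution set of a system
$$F\otimes z\oplus f\le G\otimes z\oplus g, \tag{1}$$
called an $\mathcal M$-form. By [17], the nonempty tropical polyhedra are exactly the sets $\mathcal R\oplus\mathcal B$ with $\mathcal R=\mathrm{Span}(r_1,\dots,r_J)$ and $\mathcal B=\mathrm{Conv}(e_1,\dots,e_M)$. This is the $\mathcal V$-form, and sets of the form $\mathcal B$ are called *bounded*. It follows that coordinate projections of tropical polyhedra are tropical polyhedra.

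The *homogeneous system* of (1) is $F\otimes z\le G\otimes z$. Every vector of $\mathcal R$ solves it, as one sees by taking large multiples. Adding a homogeneous solution to a solution of (1) gives a solution of (1).

### B. Extreme Points and Minimal Points

Let $\mathcal W$ be a nonempty tropical polyhedron. A point $e\in\mathcal W$ is *extreme* if every convex combination $e=\bigoplus_j\lambda_j\cdot y_j$ of points of $\mathcal W$ has a term with $\lambda_j=0$ and $y_j=e$. A bounded tropical polyhedron is the convex hull of its finitely many extreme points [18].

A point $\nu\in\mathcal W$ is *minimal* if no other $w\in\mathcal W$ satisfies $w\le\nu$. Every point of $\mathcal R\oplus\mathcal B$ lies above one of the generators $e_j$. Hence there are finitely many minimal points, they are extreme, and every point of $\mathcal W$ lies above one of them. We denote them by $\nu_0,\dots,\nu_{\mu-1}$. Thus $\mu=1$ means that $\mathcal W$ has a least element, as every box does.

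### C. Formulations and Their Size

A *formulation* of a set $Q$ is a system (1) whose solution set projects onto $Q$ when the auxiliary coordinates are deleted. Its *size* is the number of variables plus the number of finite coefficients, constant terms included. Coefficients are arbitrary reals, and their bit length is not counted.

We write $\mathrm{xc}(Q)$ for the least size of a formulation of $Q$. An $\mathcal M$-form is a formulation. So is a $\mathcal V$-form, with the weights of the generators as auxiliary variables.

## III. Problem Formulation

Following [1], we consider the MPLS
$$x_k=A\otimes x_{k-1}\oplus B\otimes u_k\oplus C\otimes w_k, \tag{2}$$
with $x_k\in\mathbb R_{\max}^n$, $u_k\in\mathcal U\subseteq\mathbb R_{\max}^m$ and $w_k\in\mathcal W\subseteq\mathbb R_{\max}^q$. Its backward operator is
$$\Upsilon(E)=\{x\mid \exists u\in\mathcal U\ \forall w\in\mathcal W:\ A\otimes x\oplus B\otimes u\oplus C\otimes w\in E\}.$$
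A *policy* chooses $u_k$ from $x_0$ and $w_1,\dots,w_{k-1}$. It is *winning* if it ensures $u_k\in\mathcal U$ and $x_N\in E$ for all disturbance sequences. The iterate $\Upsilon^N(E)$ is the set of initial states that have a winning policy.

Throughout, $\mathcal W$ is a fixed nonempty bounded tropical polyhedron with $M$ extreme points, of which $\mu$ are minimal. Remark 1 treats unbounded sets. An *instance* consists of $A,B,C$ and formulations of $\mathcal U$ and $E$. Its size $\sigma$ is the sum of $n+m+q$, the number of finite entries of $A,B,C$, and the sizes of the two formulations.

**Problem 1 (Description Size Problem).** Given $\mathcal W$, find the least $\beta\ge1$ such that
$$\mathrm{xc}(\Upsilon^N(E))\le \mathrm{poly}(\sigma,N)\,\beta^N$$
for all instances and all $N\ge1$.

We will construct instances from quantified formulas by means of the following lemma.

**Lemma 1.** Let $\Pi$ be a tropical polyhedron in the variables $(\xi,v_1,w_1,\dots,v_N,w_N)$, given by a formulation of size $s$. Some blocks $v_t$ may be empty. Put
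$$H=\{\xi\mid \exists v_1\,\forall w_1\in\mathcal W\cdots\exists v_N\,\forall w_N\in\mathcal W:\ (\xi,v_1,\dots,w_N)\in\Pi\}.$$
Then some instance of size $O(Ns)$ satisfies $\Upsilon^N(E)=H\times\mathbb R_{\max}^{n'}$ for some $n'$.

*Proof.* Pad the blocks $v_t$ to a common length $m\le s$ and take $\mathcal U=\mathbb R_{\max}^m$. Use the state $(\xi,h_1,\dots,h_N)$ with the update $\xi^+=\xi$, $h_t^+=h_{t+1}$ for $t<N$, and $h_N^+=(u,w)$. After $N$ steps the state is $(\xi,u_1,w_1,\dots,u_N,w_N)$. Take $E=\Pi$, leaving the padding unconstrained. ∎

Sections IV and V prove the two halves of the answer $\beta=\mu$. Section VI uses both to compare $\mathcal W$ with a binary disturbance, and Section VII works through an example.

## IV. Upper Bound by Scenario Trees

### A. Absorption Step

Let $\Upsilon_0$ be the backward operator in which $w$ ranges only over the minimal points of $\mathcal W$. Put $S_k=\Upsilon^k(E)$ and $P_k=\Upsilon_0^k(E)$. The set $P_k$ can be much larger than $S_k$, but $S_k$ absorbs it.

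**Lemma 2.** For every $k\ge0$, the set $P_k$ is convex and $S_k\oplus P_k\subseteq S_k$.

*Proof.* Both claims hold for $k=0$ because $E$ is convex. Assume that they hold for $k-1$.

For a convex combination of points of $P_k$, use the same combination of their controls. Under each minimal disturbance, the successor is the same combination of their successors, so it lies in $P_{k-1}$.

Now let $x\in S_k$ and $x'\in P_k$, with controls $u$ and $u'$. Put $y=A\otimes x\oplus B\otimes u$ and $y'=A\otimes x'\oplus B\otimes u'$. At $x\oplus x'$, apply $u\oplus u'\in\mathcal U$. Given $w\in\mathcal W$, choose a minimal point $\nu\le w$. The successor equals
$$(y\oplus C\otimes w)\oplus(y'\oplus C\otimes\nu),$$
which lies in $S_{k-1}\oplus P_{k-1}\subseteq S_{k-1}$. ∎

### B. The Smallest Exact Scenario Tree

**Definition 1 (Exact Scenario Set).** Let $\Omega\subseteq\mathcal W^N$ be finite and nonempty. A *plan* on $\Omega$ assigns a state $x_\tau$ to each prefix $\tau$ of a word of $\Omega$, and a control $u_\tau\in\mathcal U$ to each proper prefix, such that
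$$x_{\tau w}=A\otimes x_\tau\oplus B\otimes u_\tau\oplus C\otimes w \tag{3}$$
for every prefix $\tau w$. Its *root* is $x_\emptyset$, and its *leaves* are the states $x_\omega$ with $\omega\in\Omega$. Let $\Upsilon_\Omega(E)$ be the set of roots of plans whose leaves all lie in $E$. We call $\Omega$ *exact* if $\Upsilon_\Omega(E)=\Upsilon^N(E)$ for every instance.

The inclusion $\Upsilon^N(E)\subseteq\Upsilon_\Omega(E)$ always holds. Let $\Omega_N$ consist of the words of $N$ extreme points in which **at most one letter is not minimal**. Then
$$|\Omega_N|=\mu^N+N(M-\mu)\mu^{N-1}\le NM\mu^{N-1}. \tag{4}$$

**Theorem 1.** A finite nonempty set $\Omega\subseteq\mathcal W^N$ is exact if and only if $\Omega\supseteq\Omega_N$.

*Proof.* For sufficiency, it is enough to show that $\Upsilon_{\Omega_N}(E)\subseteq S_N$. We use induction on $N$, the case $N=0$ being trivial. Take a plan on $\Omega_N$ with root $x$ and leaves in $E$, and put $y=A\otimes x\oplus B\otimes u_\emptyset$.

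Below a minimal first letter $\nu$, the tree is a copy of $\Omega_{N-1}$. Hence $y\oplus C\otimes\nu\in S_{N-1}$. Below any extreme first letter $e$, the tree contains all words of minimal points. Hence $y\oplus C\otimes e\in P_{N-1}$. Convexity of $P_{N-1}$ then gives $y\oplus C\otimes w\in P_{N-1}$ for every $w\in\mathcal W$. Choosing a minimal $\nu\le w$ and applying Lemma 2, we obtain
$$y\oplus C\otimes w=(y\oplus C\otimes\nu)\oplus(y\oplus C\otimes w)\in S_{N-1}.$$
Thus $x\in S_N$.

For necessity, suppose that $\omega\in\Omega_N\setminus\Omega$. Take an uncontrolled shift register with $x_N=(w_1,\dots,w_N)$, and let $E=\mathrm{Conv}(\Omega)$. Then $\Upsilon_\Omega(E)$ is the whole space. We show that $\omega\notin E$, so that $\Upsilon^N(E)$ is empty.

Otherwise, $\omega=\bigoplus_j\lambda_j\cdot\omega^j$ is a convex combination of words of $\Omega$. Choose $t$ such that $\omega_{t'}$ is minimal for all $t'\ne t$. Since $\omega_t$ is extreme, some $j$ has $\lambda_j=0$ and $\omega^j_t=\omega_t$. For this $j$ we have $\omega^j\le\omega$, and minimality forces equality in all other positions. Hence $\omega=\omega^j\in\Omega$, a contradiction. ∎

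**Corollary 1.** Every instance satisfies
$$\mathrm{xc}(\Upsilon^N(E))=O(\sigma MN^2\mu^{N-1}),$$
with an absolute implied constant.

*Proof.* The tree of $\Omega_N$ has at most $N|\Omega_N|+1$ nodes. Each node contributes at most one copy of (3) and one copy of the formulation of $\mathcal U$ or $E$. These have size $O(\sigma)$. ∎

### C. Consequence for Disturbance Feedback

Call a policy *separable* if
$$u_k=v_k\oplus\bigoplus_{t<k}K_{k,t}(w_t),$$
where the vectors $v_k$ and the maps $K_{k,t}$ may depend on $x_0$.

**Proposition 1.** If $\mu=1$, every point of $\Upsilon^N(E)$ has a separable winning policy. If $\mathcal W$ is a box $\{w\mid\underline w\le w\le\overline w\}$ with $\overline w\in\mathbb R^q$, the maps $K_{k,t}$ can be taken max-plus linear. If $\mu\ge2$, there is an instance in which every state lies in $\Upsilon^3(E)$ and no separable policy wins.

*Proof.* Let $\mu=1$. Choose points $e_j\in\mathcal W$ and weights $\lambda_j(w)\le0$ such that $w=\nu_0\oplus\bigoplus_j\lambda_j(w)\cdot e_j$ for all $w\in\mathcal W$. For a box, let $e_j$ be $\underline w$ with its $j$-th coordinate raised to $\overline w_j$, and let $\lambda_j(w)=w_j-\overline w_j$.

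Fix a winning policy. Let $\zeta^0$ be its trajectory of states, controls and disturbances against the constant sequence $\nu_0$. Let $\zeta^{t,j}$ be its trajectory when the $t$-th letter is replaced by $e_j$. Given $w_1,\dots,w_N$, form the convex combination
$$\zeta=\zeta^0\oplus\bigoplus_{t,j}\lambda_j(w_t)\cdot\zeta^{t,j}.$$
It satisfies (2), starts at $x_0$, has controls in $\mathcal U$ and ends in $E$. Its disturbances are $w_1,\dots,w_N$. Causality gives $u_k^{t,j}=u_k^0$ for $t\ge k$, so its controls are
$$u_k=u_k^0\oplus\bigoplus_{t<k}\bigoplus_j\lambda_j(w_t)\cdot u_k^{t,j}.$$
This policy is separable, and it is max-plus affine for a box.

Now let $\mu\ge2$. Apply the construction of Lemma 1 with $N=3$, $v_3=(y_{ij})_{0\le i,j<\mu}$ and the constraints
$$y_{ij}\cdot\nu_i\le w_1,\qquad y_{ij}\cdot\nu_j\le w_2,\qquad 0\le\bigoplus_{i,j}y_{ij}.$$
The controller wins by setting $y_{ij}=0$ for one pair with $\nu_i\le w_1$ and $\nu_j\le w_2$, and all other entries to $\varepsilon$. Against $(\nu_i,\nu_j)$, the entry $y_{ij}$ must be nonnegative and all others must be negative. However, a separable policy satisfies
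$$y_{00}(\nu_0,\nu_0)\le y_{00}(\nu_0,\nu_1)\oplus y_{00}(\nu_1,\nu_0),$$
so it cannot win. ∎

## V. Lower Bound for All Formulations

Theorem 1 excludes smaller scenario trees. We now exclude a smaller base for formulations of any shape. In this section $\mu\ge2$, and implied constants may depend on $\mathcal W$.

### A. Encoding Step

Fix an integer $d\ge1$ and a prime $p$. Put
$$r=4d\lceil\log_2p\rceil,\qquad L=dr,$$
and assume that $L<p$. Let $I=\{1,\dots,L\}\times\mathbb F_p$. Each polynomial $f$ over $\mathbb F_p$ of degree less than $d$ has a *graph*
$$G_f=\{(a,f(a))\mid 1\le a\le L\}\subseteq I.$$
There are $p^d$ graphs, and two distinct graphs share fewer than $d$ points. Define
$$H=\Big\{\xi\in\mathbb R_{\max}^I\ \Big|\ 0\le\bigoplus_{i\in G_f}\xi_i\ \text{ for all } f\Big\}.$$

**Lemma 3.** Let $b$ be an integer with $\mu^b\ge p$, and let $N>db$. Then some instance of size $O(N^2Lp)$ satisfies $\Upsilon^N(E)=H\times\mathbb R_{\max}^{n'}$.

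*Proof.* Put $T=db$, and define $h_{ib+l+1}(a)=\mu^la^i \bmod p$ for $0\le i<d$ and $0\le l<b$. A word $j\in\{0,\dots,\mu-1\}^T$ encodes the polynomial $f_j=\sum_tj_th_t$. Since $\mu^b\ge p$, every polynomial of degree less than $d$ is encoded.

Form a layered network with nodes $(t,a,c)$, where $0\le t\le T$ and $(a,c)\in I$. For each $l\in\{0,\dots,\mu-1\}$, layer $t$ has an edge labelled $l$ from $(t-1,a,c)$ to $(t,a,c+lh_t(a))$. The path from $(0,a,0)$ with label word $j$ ends at $(T,a,f_j(a))$.

Introduce a variable $y_e$ for each edge, and impose the following constraints:

1. $y_e\cdot\nu_l\le w_t$ if $e$ lies in layer $t$ and has label $l$.
2. $y_e\le\bigoplus_{e'}y_{e'}$ if $e$ lies in a layer $t<T$, where $e'$ ranges over the edges leaving the head of $e$.
3. $y_e\le\xi_{(a,c)}$ if the head of $e$ is $(T,a,c)$.
4. $0\le\bigoplus_ey_e$, where $e$ ranges over all edges leaving the nodes $(0,a,0)$.

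These constraints are solvable in $y$ exactly when there are $j$ and $a$ with
$$\nu_{j_t}\le w_t\ \ (1\le t\le T)\qquad\text{and}\qquad \xi_{(a,f_j(a))}\ge0. \tag{5}$$
Indeed, from a solution we obtain such a path by following edges with $y_e\ge0$. From such a path we obtain a solution by putting $0$ on its edges and $\varepsilon$ elsewhere.

If $\xi\in H$, then (5) can be met for all $w_1,\dots,w_T$, because each $w_t$ lies above a minimal point. Conversely, for the disturbances $w_t=\nu_{j_t}$, the only word allowed in (5) is $j$ itself. Hence $\xi\in H$ if and only if a solution $y$ exists for all $w_1,\dots,w_T\in\mathcal W$. Apply Lemma 1 with $v_{T+1}=y$ and the other blocks $v_t$ empty. The formulation has size $O(NLp)$. ∎

### B. Counting Step

Call $Z\subseteq I$ *free* if it contains no graph $G_f$. A *sunflower* is a family of $r$ distinct sets whose pairwise intersections all equal one set, its *core*. By the Erdős–Rado lemma [19], any family of more than $j!(r-1)^j$ sets of cardinality $j$ contains a sunflower.

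**Lemma 4.** Let $Q$ be a tropical polyhedron whose coordinates include $I$, and let $\alpha\in\mathbb R$. Suppose that a set $Z\subseteq I$ is free if and only if some $x\in Q$ has $x_i\le\alpha$ for all $i\in Z$. Then
$$\mathrm{xc}(Q)\ge(p/L^2)^d.$$

*Proof.* Suppose that $Q$ has a formulation of size $s<(p/L^2)^d$.

*Step 1: normal form.* Multiply all constant terms by a new variable $z_o$, which will be required to equal $0$. Consider an inequality whose right side is $\bigoplus_{j=1}^hc_j\otimes z_{v_j}$, with all $c_j$ finite. Introduce variables $y_1,\dots,y_h$ with
$$y_1\le c_1\otimes z_{v_1},\qquad y_j\le c_j\otimes z_{v_j}\oplus y_{j-1}\quad(j\ge2).$$
Replace the inequality by the constraints $z_v\le(-c)\otimes y_h$, one for each finite left term $c\otimes z_v$. If $h=0$, use $z_v\le\varepsilon$ instead.

We obtain a set $V\supseteq I$ of at most $s+1\le p^d$ variables, and at most $s$ *rules* of the form
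$$z_v\le\psi(z),\qquad \psi(z)=c'\otimes z_{v'}\oplus c''\otimes z_{v''},\qquad c',c''\in\mathbb R_{\max}.$$

For each free set $Z$, choose a solution of the rules with $z_o=0$ and $z_i\le\alpha$ on $Z$. Let the real number $\Lambda\ge\max(\alpha,0)$ bound the coordinates of these finitely many solutions. For $Z\subseteq I$, define $\kappa(Z)\in\mathbb R^V$ by
$$\kappa_o(Z)=0,\qquad \kappa_v(Z)=\alpha\ \ (v\in Z),\qquad \kappa_v(Z)=\Lambda\ \text{ otherwise}.$$
Then $Z$ is free if and only if the rules have a solution with $z\le\kappa(Z)$ and $z_o=0$.

For $\theta>0$, the *relaxed rules* are $z_v\le\psi^\theta(z)$, where $\psi^\theta=\max(\psi+\theta,-1/\theta)$. For all small $\theta$, the following holds:

$(*)$ For no $f$ do the relaxed rules have a solution with $z\le\kappa(G_f)$ and $z_o=0$.

Otherwise, one $f$ would have such solutions along a sequence $\theta\to0$. A limit point in the compact set $[\varepsilon,\Lambda]^V$ would solve the original rules, although $G_f$ is not free. Fix $\theta$ satisfying $(*)$ and $-1/\theta\le\min(\alpha,0)$.

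*Step 2: the greatest table.* Let $\mathcal X$ be the family of subsets of $I$ with at most $d$ elements, so that $|\mathcal X|\le(Lp+1)^d\le p^{2d}$. A *table* is a map $g:\mathcal X\to\mathbb R^V$ with the following properties:

- (T1) $g(X)\le\kappa(X)$, and $g(X)$ satisfies the relaxed rules.
- (T2) $g(X)\le g(Y)$ whenever $Y\subseteq X$.
- (T3) $g(X)\le\bigoplus_jg(X_j)$ whenever $X_1,\dots,X_r\in\mathcal X$ form a sunflower with core $X$.

The constant map $-1/\theta$ is a table. Tables are bounded above, and all right sides are nondecreasing in $g$. The entrywise supremum of all tables is therefore a table. From now on, $g$ denotes this greatest table. For any $Z\subseteq I$, put
$$\hat g_v(Z)=\min\{g_v(X)\mid X\in\mathcal X,\ X\subseteq Z\}. \tag{6}$$

*Step 3: some $X^*\in\mathcal X$ has $g_o(X^*)<0$.* Call $X$ *essential for $v$* if $g_v(X)<g_v(Y)$ for all $Y\subsetneq X$. An inclusion-minimal minimizer in (6) is essential. By (T3), the essential sets of a given cardinality contain no sunflower. The number of sets essential for $v$ is thus at most
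$$\sum_{j=0}^dj!(r-1)^j\le d!\,r^d\le L^d.$$

Consider a rule with arguments $v',v''$, a set $X'$ essential for $v'$, and a set $X''$ essential for $v''$. If $|X'\cup X''|>d$, then at most one graph contains this union. There are at most $sL^{2d}<p^d$ such triples, so some graph $G$ contains none of these large unions.

For any rule $z_v\le\psi(z)$, choose essential sets $X',X''\subseteq G$ attaining $\hat g_{v'}(G)$ and $\hat g_{v''}(G)$. Their union $X$ lies in $\mathcal X$. By (T1) and (T2),
$$\hat g_v(G)\le g_v(X)\le\psi^\theta(g(X))\le\psi^\theta(\hat g(G)).$$
Also $\hat g(G)\le\kappa(G)$, by (T1) for the empty set and for singletons. Property $(*)$ now forces $\hat g_o(G)<0$, which gives $X^*$.

*Step 4: an ordering of $\mathcal X$.* Call $X$ *tight for $v$* if $g_v(X)=\kappa_v(X)$, or if $g_v(X)=\psi^\theta(g(X))$ for some rule $z_v\le\psi(z)$. We claim that, for each $v$, the family $\mathcal X$ can be listed with $g_v$ nondecreasing so that each set satisfies one of the following:

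- (a) It is tight for $v$.
- (b) It contains an earlier set.
- (c) It is the core of a sunflower of earlier sets.

Build the list greedily. Let $\mathcal T$ consist of the unlisted sets on which $g_v$ is smallest. Suppose that no member of $\mathcal T$ satisfies (a), (b) or (c), and raise $g_v$ on $\mathcal T$ by a small common amount.

The constraints (T1) whose left side rises were strict, so they survive. Each constraint (T2) or (T3) whose left side rises has an unlisted set on its right side. That set either belongs to $\mathcal T$ or has a strictly larger value, so these constraints survive as well. The remaining constraints can only become easier. We obtain a larger table, a contradiction. Hence the list can always be extended.

*Step 5: a suitable free set.* Let $Z$ contain $X^*$, and let it contain each other point of $I$ independently with probability $2^{-1/d}$.

For each pair $(v,X)$ satisfying (c), fix a sunflower $X_1,\dots,X_r$ as in (c). Its petals $X_j\setminus X$ are disjoint, and each lies in $Z$ with probability at least $1/2$. The probability that none lies in $Z$ is at most $2^{-r}\le p^{-4d}$. There are at most $p^{3d}$ such pairs.

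A given graph lies in $Z$ with probability at most $2^{-(L-d)/d}=2^{1-r}\le2p^{-4d}$. Since $p^{-d}+2p^{-3d}<1$, we can fix a free set $Z\supseteq X^*$ that contains a petal of every chosen sunflower.

For each $v$, the first set in its list that lies in $Z$ attains $\hat g_v(Z)$. This set cannot satisfy (b) or (c), since an earlier set would then lie in $Z$. It is therefore tight for $v$.

*Step 6: comparison.* Since $Z$ is free, the original rules have a solution $z\le\kappa(Z)$ with $z_o=0$. Put
$$\lambda=\max_{v\in V}\,(z_v-\hat g_v(Z)).$$
Then $\lambda\ge-g_o(X^*)>0$. Let $v$ attain the maximum, and let $X\subseteq Z$ be tight for $v$ with $g_v(X)=\hat g_v(Z)$. We have
$$g_v(X)<z_v\le\kappa_v(Z)\le\kappa_v(X).$$
Tightness must therefore come from a rule $z_v\le\psi(z)$, and
$$\hat g_v(Z)=\psi^\theta(g(X))\ge\psi(\hat g(Z))+\theta.$$
Since $z\le\lambda\cdot\hat g(Z)$ and $\psi$ is max-plus linear,
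$$z_v\le\psi(z)\le\psi(\hat g(Z))+\lambda\le\hat g_v(Z)+\lambda-\theta=z_v-\theta.$$
As $z_v$ is finite, this is a contradiction. ∎

### C. Solution of Problem 1

**Theorem 2.** Let $\mu\ge2$ and $0<\eta<1$. For every sufficiently large $N$, there is an instance of size $O(N^{4+10/\eta})$ with
$$\mathrm{xc}(\Upsilon^N(E))\ge\mu^{(1-\eta)N}.$$
The same bound holds for every tropical polyhedron $Q$ such that $Q\cap\mathbb R^n$ is at finite Hausdorff distance from $\Upsilon^N(E)\cap\mathbb R^n$ in the supremum norm.

*Proof.* Put $b=\lceil(10/\eta)\log_\mu N\rceil$ and $d=\lfloor(N-1)/b\rfloor$. By Bertrand's postulate, there is a prime $p$ with $\mu^b/2\le p\le\mu^b$. For large $N$,
$$L\le4\lceil\log_2\mu\rceil N^2/b\le N^2<p.$$
Lemma 3 gives an instance of size $O(N^4\mu^b)=O(N^{4+10/\eta})$.

Let $Q$ be as in the statement, with distance less than $D$. This includes $Q=\Upsilon^N(E)$. We check the hypothesis of Lemma 4 with $\alpha=-D$.

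If $Z$ is free, the point equal to $-2D$ on $Z$ and to $0$ elsewhere lies in $\Upsilon^N(E)$. Hence some point of $Q$ is at most $-D$ on $Z$.

Suppose instead that some $x\in Q$ is at most $-D$ on a graph $G_f$. Choose $x'\in Q\cap\mathbb R^n$. For very negative real $\lambda$, the point $x\oplus\lambda\cdot x'$ lies in $Q\cap\mathbb R^n$ and is still at most $-D$ on $G_f$. Its distance from $\Upsilon^N(E)\cap\mathbb R^n$ is at least $D$, which is impossible.

Lemma 4 therefore applies. We have $p/L^2\ge\mu^b/N^5\ge\mu^{(1-\eta/2)b}$ and $db\ge N-b$. For large $N$, it follows that
$$\mathrm{xc}(Q)\ge\mu^{(1-\eta/2)(N-b)}\ge\mu^{(1-\eta)N}.\qquad∎$$

**Corollary 2.** The answer to Problem 1 is $\beta=\mu$.

*Proof.* Corollary 1 shows that $\beta=\mu$ is admissible. If $1\le\beta<\mu$, apply Theorem 2 with $\mu^{1-\eta}>\beta$. ∎

## VI. Simulation by Binary Disturbances

We now compare $\mathcal W$ with the *binary disturbance set*
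$$\Delta=\mathrm{Conv}((0,\varepsilon),(\varepsilon,0))=\{w\in\mathbb R_{\max}^2\mid w_1\oplus w_2=0\}.$$
An instance with disturbance set $\Delta$ *simulates* a set $Q$ in $N'$ steps if its $N'$-step backward reachable set projects onto $Q$.

The idea is to let a string of binary disturbances select one leaf of a plan. A bounded disturbance cannot select among arbitrarily large values, so we first make the leaves agree above a fixed level. Write $\bar\Lambda=(\Lambda,\dots,\Lambda)$.

**Lemma 5.** Fix an instance, a tropical polyhedron $F$ and a scenario set $\Omega$. There is $\Lambda\in\mathbb R$ such that every $x\in\Upsilon_\Omega(F)$ is the root of a plan with leaves in $F$ for which $x_\omega\oplus\bar\Lambda$ does not depend on $\omega\in\Omega$.

*Proof.* Write $\mathcal U$ and $F$ in $\mathcal M$-form. The plans with leaves in $F$ form a tropical polyhedron. We may assume that it is nonempty and write it as $\mathcal R\oplus\mathcal B$. Let $\Lambda$ bound all coordinates on $\mathcal B$.

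Decompose a plan with root $x$ as $\Theta'\oplus\Theta''$, with $\Theta'\in\mathcal R$ and $\Theta''\in\mathcal B$. The part $\Theta'$ solves the homogeneous system. That system has no disturbance terms, so it is the same along every branch. Copy the values of $\Theta'$ along one fixed branch to all branches. This gives a homogeneous solution with the same root and with identical leaves. Adding $\Theta''$ yields the required plan. ∎

**Theorem 3.** Let $\rho>0$.

1. If $\rho>\log_2\mu$, there is a constant $c=c(\mathcal W,\rho)$ with the following property. For every instance and every $N\ge1$, the set $\Upsilon^N(E)$ is simulated in at most $\rho N+c$ steps by an instance of size at most $cN^2\sigma$.
2. If $\rho<\log_2\mu$, there are instances of size polynomial in $N$ for which every simulation of $\Upsilon^N(E)$ in at most $\rho N$ steps has size $2^{\Omega(N)}$.

*Proof.* For the first claim, (4) gives positive integers $a,b$ with $|\Omega_a|\le2^b$ and $b\le\rho a$. Put $J=\lceil N/a\rceil$ and write $N=a_1+\dots+a_J$ with $1\le a_j\le a$. Choose surjections $\pi_j:\{1,2\}^b\to\Omega_{a_j}$.

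Put $F_j=\Upsilon^{a_{j+1}+\dots+a_J}(E)$, so that $F_0=\Upsilon^N(E)$ and $F_J=E$. These sets are tropical polyhedra by Corollary 1, and Theorem 1 gives
$$F_{j-1}=\Upsilon_{\Omega_{a_j}}(F_j). \tag{7}$$
Take $\Lambda$ large enough for Lemma 5 to hold for all pairs $(F_j,\Omega_{a_j})$. For $\gamma\in\{1,2\}^b$ and $w\in\Delta^b$, put
$$\delta_\gamma(w)=\bigoplus_{t=1}^bw_{t,\,3-\gamma_t}.$$

Consider the formula with free variable $\xi^0$ and quantifiers
$$\exists\Theta^1\ \forall w^1\in\Delta^b\ \exists\xi^1,\Theta^2\ \cdots\ \forall w^J\in\Delta^b\ \exists\xi^J.$$
It requires that $\xi^J\in E$ and that each $\Theta^j$ is a plan on $\Omega_{a_j}$ with root $\xi^{j-1}$. Writing $x^j_\omega$ for the leaves of $\Theta^j$, it also requires
$$\xi^j\oplus\delta_\gamma(w^j)\cdot\bar\Lambda=x^j_{\pi_j(\gamma)}\oplus\delta_\gamma(w^j)\cdot\bar\Lambda\qquad\text{for all } j,\gamma. \tag{8}$$
We show that this formula defines $F_0$.

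Suppose that $\xi^{j-1}\in F_{j-1}$. The controller chooses $\Theta^j$ as in Lemma 5. Given $w^j$, it picks $\gamma$ with $w^j_{t,\gamma_t}=0$ for all $t$, and sets $\xi^j=x^j_{\pi_j(\gamma)}\in F_j$. Equation (8) is trivial for this $\gamma$. For every $\gamma'\ne\gamma$ we have $\delta_{\gamma'}(w^j)=0$, so (8) follows from Lemma 5. By induction, the formula is true on $F_0$.

Suppose that $\xi^{j-1}\notin F_{j-1}$. By (7), any plan with this root has a leaf $x^j_{\pi_j(\gamma)}\notin F_j$. The disturbance plays the extreme points of $\Delta$ for which $\delta_\gamma(w^j)=\varepsilon$. Then (8) forces $\xi^j\notin F_j$. By induction, some constraint fails whenever $\xi^0\notin F_0$.

The formula has $Jb+1\le\rho N+b+1$ rounds. Its constraints have a formulation of size $O(N\sigma)$, with a constant depending on $\mathcal W$ and $\rho$. Lemma 1, applied to $\Delta$, proves the first claim.

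For the second claim, choose $\eta$ with $(1-\eta)\log_2\mu>\rho$ and take the instances of Theorem 2. By Corollary 1, applied to $\Delta$, a simulation of size $\sigma'$ gives
$$\mu^{(1-\eta)N}\le\mathrm{xc}(\Upsilon^N(E))=O(\sigma'N^22^{\rho N}).$$
Hence $\sigma'=2^{\Omega(N)}$. ∎

**Remark 1 (Unbounded Disturbance Sets).** Let $\mathcal W=\mathcal R\oplus\mathcal B$, and put $\phi_{\mathcal W}(F)=\{y\mid\forall w\in\mathcal W:\ y\oplus C\otimes w\in F\}$. By [1, Proposition 1], for a tropical polyhedron $F$ this set is either empty or equal to $\phi_{\mathcal B}(F)$. By induction, $\Upsilon^N(E)$ is either empty or equal to the set obtained with $\mathcal B$ in place of $\mathcal W$. The sets $\mathcal W$ and $\mathcal B$ have the same minimal points, and Lemmas 1 and 3 do not use boundedness. Corollary 2 and Theorems 2 and 3 therefore hold for every nonempty tropical polyhedron $\mathcal W$.

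## VII. Case Study

The case study of [1] uses the disturbance set
$$\mathcal W=\mathrm{Conv}((1,1),(3,1),(1,3))=[1,3]^2.$$
Here $M=3$ and $\mu=1$, so $|\Omega_N|=2N+1$. At horizon $20$, this gives $41$ scenarios in place of the $3^{20}$ sequences of extreme points.

With this disturbance set and $\mathcal U=\mathbb R_{\max}$, consider
$$x_1^+=1\otimes x_1\oplus w_1,\qquad x_2^+=1\otimes x_2\oplus w_2,\qquad x_3^+=u,$$
and the target $E=\{x\mid x_1\le1\otimes x_2,\ x_3=x_1\oplus x_2\}$. Let $N\ge2$.

The scenario that starts with $(3,1)$ and then stays at $(1,1)$ takes the first two coordinates to $N\otimes(x_1\oplus2)$ and $N\otimes(x_2\oplus0)$. It forces $x_1\oplus2\le1\otimes x_2$. Under this condition, the first target constraint holds in every scenario, and disturbances after the first step do not affect the final value of $x_1\oplus x_2$. The max-plus affine law
$$u_N=N\otimes(x_1\oplus x_2)\oplus(N-1)\otimes(w_{1,1}\oplus w_{1,2})$$
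then meets the second constraint. Here $x$ is the initial state and $(w_{1,1},w_{1,2})$ is the first disturbance. Therefore
$$\Upsilon^N(E)=\{x\mid x_1\oplus2\le1\otimes x_2\}.$$
Feedback is necessary at $x_1=x_2=1$, because the final value of $x_1\oplus x_2$ then depends on the first disturbance.

Now delete the generator $(1,1)$. The smaller set $\mathcal W'=\mathrm{Conv}((3,1),(1,3))$ has $\mu=2$. An exact scenario set at horizon $20$ now needs $2^{20}$ words, and Theorem 2 gives systems for which every formulation is exponentially large. Shrinking a disturbance set can thus change the worst-case description size from polynomial to exponential.

## VIII. Conclusion

We determined the worst-case growth of tropical descriptions of multi-step backward reachable sets. Its base is the number $\mu$ of minimal disturbances, so descriptions of polynomial size exist for all systems exactly when the disturbance polyhedron has a least element. Accepting a finite additive error does not lower the base, and $\log_2\mu$ is the threshold rate for simulation by binary disturbances. The lower bounds concern tropical formulations and use systems whose dimension grows with the horizon. We have not determined the growth for a single fixed system, nor the behaviour at the threshold $\rho=\log_2\mu$.
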